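# Graph-based multi-sample tests for many small samples: a sharp threshold for between-sample edges

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph-based multi-sample tests summarize the data by the numbers of edges within and between samples. For a fixed number of samples, within-sample edges already give consistent tests. We ask whether between-sample edges can ever decide consistency, and we study many samples of a fixed size $n\ge2$. In this regime, tests based on within-sample counts are inconsistent, and so are the Mahalanobis tests that include between-sample counts. We propose a test that counts cycles formed by the between-sample edges of the minimum spanning tree. In every dimension, it is consistent against finite-mixture alternatives whose maximal intraclass correlation exceeds $1/(1+\sqrt{2n-1})$. This constant is the best possible: below it, there are univariate alternatives against which no function of the edge counts gives a consistent test.

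## 1 Introduction

Many comparisons of distributions involve a large number of groups and few observations in each. Given independent samples $Y_{i1},\dots,Y_{in}\overset{iid}{\sim}F_i$, $i=1,\dots,K$, we consider testing
$$H_0:F_1=\cdots=F_K$$
when $K$ is large and $n$ is fixed. Two examples are the following.

- Repeated measurements: each subject gives a few multivariate measurements, and one asks whether the subjects differ.
- Batch effects: a few items are inspected from each of many batches, and one asks whether the batches are homogeneous.

Graph-based tests build a similarity graph on the pooled observations, such as the minimum spanning tree (MST), and count its edges according to the samples they join [3, 6, 12, 14]. Song and Chen [15] argued that within-sample and between-sample counts should be used together, and they combined the two in Mahalanobis statistics. For fixed $K$, this can improve power but is not needed for consistency, because within-sample edges already yield universally consistent tests [7, 8, 12]. Later theory allows much more general graphs [17], still with a fixed number of samples. Tests for growing $K$ have been built from density estimates [16] and kernels [10], rather than from edge counts.

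This leaves a basic question about the proposal of [15]: *can between-sample edges give a consistent test where within-sample edges cannot, and if so, when?*

We answer it for the MST. With many small samples, the between-sample edges do give a consistent test above an explicit threshold, but the Mahalanobis statistics fail to use them. We also show that no function of the edge counts has a smaller threshold valid in all dimensions.

The idea of testing with cycle counts comes from the stochastic block model [11]. Our lower bound uses the second moment method for that model [2, 11] and small subgraph conditioning [9]. Block model results do not apply directly, because the edges here come from a hidden spanning tree. That dependence changes both the threshold and the proof.

## 2 New test statistics

Let $N=nK$, and let $G$ be the Euclidean MST on the pooled observations in $\mathbb R^d$. The $k$-MST is the union of $k$ successive edge-disjoint MSTs. Let $R_{ij}$ be the number of edges joining samples $i$ and $j$. Write $\mathbf R^W=(R_{ii})_i$, $\mathbf R^B=(R_{ij})_{i<j}$ and $\mathbf R=(\mathbf R^W,\mathbf R^B)$.

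The symbols $\mathsf P$ and $\mathsf E$ refer to the permutation null distribution, and $p(W)$ is the upper-tail permutation $p$-value of a statistic $W$. The statistics $S^W$, $S^B$ and $S^A$ of [15] are the Mahalanobis forms of $\mathbf R^W$, $\mathbf R^B$ and $\mathbf R$ under $\mathsf P$, with generalized inverses where needed. Their combined statistic is $S=S^W+S^B$.

We view $\mathbf R$ as a multigraph whose vertices are the $K$ samples, and count its cycles:
$$C_1=\sum_iR_{ii},\qquad C_2=\sum_{i<j}\binom{R_{ij}}2,\qquad C_\ell=\frac1{2\ell}\sum_{i_1,\dots,i_\ell\text{ distinct}}R_{i_1i_2}R_{i_2i_3}\cdots R_{i_\ell i_1}\quad(\ell\ge3).$$
For $\ell\ge2$, only between-sample edges enter. Since $G$ is a tree, a cycle must somewhere enter a sample at one observation and leave it at another. It closes more often when observations from the same sample tend to be similar.

> **Algorithm 1: the cycle test.** Fix any sequence $L_K\to\infty$.
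> 1. Build the MST and compute $C_3,\dots,C_{L_K}$.
> 2. Compute their permutation $p$-values.
> 3. Reject $H_0$ if $p_{\rm cyc}=\min_{3\le\ell\le L_K}(\ell-1)(\ell-2)\,p(C_\ell)\le\alpha$.

The test has level $\alpha$ for every $K$, since $\sum_{\ell\ge3}1/\{(\ell-1)(\ell-2)\}=1$.

## 3 Asymptotics and a sharp threshold

Fix $n\ge2$ and $d\ge1$, and let $K\to\infty$. We use a finite random-effects model. Each sample independently has an unobserved type $a\in\{1,\dots,q\}$ with probability $\pi_a>0$, and its observations then have density $f_a$ on $\mathbb R^d$. The densities are arbitrary. Put
$$f=\sum_a\pi_af_a,\qquad T_{aa'}=\sqrt{\pi_a\pi_{a'}}\int\frac{f_af_{a'}}f .$$

The matrix $T$ is positive semidefinite with largest eigenvalue 1. Let $\lambda$ be its second largest eigenvalue. We have $T=UU^*$, where $(Ug)_a=\sqrt{\pi_a}\int gf_a$ for $g\in L^2(f)$. Hence
$$\lambda=\sup_g\operatorname{Corr}\{g(Y_{11}),g(Y_{12})\}$$
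is the *maximal intraclass correlation*. It vanishes exactly when all the $f_a$ agree.

A test is *consistent* if its $p$-value tends to zero in probability. The property $1/p=O_P(1)$ is a strong form of inconsistency.

**Theorem 3.1.** *There are constants $h_r$ and $\Delta$, depending only on $d$, with $h_1=2$ and $2\le h_r\le\Delta^r$, for which the following holds. Put $H(z)=\sum_{r\ge1}h_rz^r$, and define $\mu_\ell,\nu_\ell$ by*
$$\sum_\ell\mu_\ell z^\ell=\sum_{j\ge1}\frac{\{(n-1)H(z)\}^j}{2j},\qquad \sum_\ell\nu_\ell z^\ell=\sum_{j\ge1}\operatorname{tr}(T^j)\frac{\{(n-1)H(z)\}^j}{2j}. \tag{1}$$
*Then $C_1,C_2,\dots$ converge jointly to independent Poisson variables with means $\nu_\ell$. Under the permutation null the same holds, in probability, with means $\mu_\ell$.*

The proof is given in Appendix A. On the line, $G$ is a path and $h_r=2$ for all $r$.

**Theorem 3.2.** *Let the graph be the $k$-MST, for any fixed $k$. Let $W$ be any symmetric function of $\mathbf R^W$, or one of $S^B$, $S^A$ and $S$. Then $1/p(W)=O_P(1)$ under every alternative in the model.*

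The proof is given in Appendix B. The theorem covers $S^W$, the statistic of [14], and Bonferroni combinations of finitely many such $p$-values. It applies even when the densities have disjoint supports.

Now define
$$\lambda_n=\frac1{1+\sqrt{2n-1}} .$$

**Theorem 3.3.** *In every dimension, the cycle test is consistent if $\lambda>\lambda_n$. If $\lambda=\lambda_n$, a consistent test based on $C_3,C_4,\dots$ still exists.*

**Theorem 3.4.** *Let $d=1$ and $0<\lambda<\lambda_n$. Take two equally likely types with densities*
$$f_\pm(x)=\tfrac12\big(1\pm\sqrt\lambda\,\operatorname{sgn}x\big),\qquad -1\le x\le1.$$
*This alternative has maximal intraclass correlation $\lambda$, and its law of $\mathbf R$ is contiguous to the null law. Hence every valid $p$-value based on $\mathbf R$ satisfies $1/p=O_P(1)$.*

These theorems are proved in Appendices C and D.

**Remark 3.5.** Together they show that, for $\lambda>0$, the MST edge counts can consistently detect every alternative with correlation $\lambda$, in every dimension, if and only if $\lambda\ge\lambda_n$. Above the threshold, the within-sample counts are both unnecessary and insufficient.

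**Remark 3.6.** Theorem 3.4 concerns the information in the edge counts. The data themselves contain more: an analysis of variance of the signs $\operatorname{sgn}Y_{ij}$ detects this alternative for every $\lambda>0$.

## 4 Numerical illustration

The thresholds for $n=2,3,5,10,25$ are $0.366$, $0.309$, $0.250$, $0.187$ and $0.125$. For $d=1$ and $q=2$, equation (1) gives
$$\mu_\ell=\frac{(2n-1)^\ell-1}{2\ell},\qquad \nu_\ell-\mu_\ell=\frac{\{1+2(n-1)\lambda\}^\ell-1}{2\ell}. \tag{2}$$
The table evaluates the limiting standardized shift $(\nu_\ell-\mu_\ell)/\sqrt{\mu_\ell}$ for $n=5$. The entries come from (2) and are not simulations.

| | $\ell=1$ | $\ell=2$ | $\ell=4$ | $\ell=6$ | $\ell=8$ |
|---|---|---|---|---|---|
| $\lambda=0.20$ | 0.40 | 0.32 | 0.20 | 0.12 | 0.08 |
| $\lambda=0.25$ | 0.50 | 0.45 | 0.35 | 0.29 | 0.25 |
| $\lambda=0.50$ | 1.00 | 1.34 | 2.72 | 6.19 | 14.88 |

The within-sample tests see only the first column. Appendix B shows that the Mahalanobis statistics reach only the second. Above the threshold, the signal grows exponentially with the cycle length.

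## 5 Discussion

With many small samples, between-sample edges can make the difference between an inconsistent test and a consistent one. Using them requires long cycles rather than quadratic forms. The constant $\lambda_n$ is sharp over all dimensions together and is attained on the line. We do not determine the optimal threshold for a given $d\ge2$ or for the $k$-MST with $k\ge2$. Unequal sample sizes and infinitely many types are also not covered.

## Appendix A. Proof of Theorem 3.1

Cover $\mathbb R^d$ by $\Delta$ cones with nonempty interiors and angular diameters below $60^\circ$. If $v,w$ lie in one cone with apex $u$, then $|v-w|<\max(|u-v|,|u-w|)$. If both are neighbours of $u$ in the $j$th MST, then $vw$ must therefore belong to an earlier MST. Thus the MST has degrees at most $\Delta$, and by induction the $k$-MST has bounded degrees.

Give each observation the type of its sample. Let $N_r(a,a')$ count ordered pairs of vertices of types $a,a'$ at distance $r$ in the MST.

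**Lemma A.1.** *There are constants $h_r$ as in Theorem 3.1 such that $N_r(a,a')/N\to h_r\sqrt{\pi_a\pi_{a'}}\,T_{aa'}$ in probability.*

*Proof.* We follow the local approximation method of [1, 13]. After a point is inserted, the new MST lies in the union of the old one and the edges at the new point. So at most $2\Delta$ edges change, and $N_r(a,a')$ changes by $O(1)$. The number of observations of type $a$ is $N\pi_a+O_P(\sqrt N)$. We may therefore replace the pooled sample by $N$ independent typed points with density $\pi_af_a(x)$.

An edge $uv$ belongs to $G$ exactly when $u$ and $v$ lie in different components of the graph joining all pairs closer than $|u-v|$. Let $G^L$ keep the edge when one of these two components has at most $L$ points. In Kruskal's algorithm, at most $N/L$ mergers join two clusters that both have more than $L$ points. Hence $|G\setminus G^L|\le N/L$, and using $G^L$ changes $N_r(a,a')$ by $O(N/L)$.

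Suppose each cone at $u$ contains another point within distance $\rho$. Then all edges at $u$ have length at most $\rho$, and those in $G^L$ are determined by the points within distance $(L+1)\rho$. For a homogeneous Poisson process with a point added at the origin, the radius-$r$ neighbourhood of the origin in $G^L$ is thus determined by the points in an almost surely finite ball. Let $h_r^L\le\Delta^r$ be the mean number of vertices at distance $r$ from the origin. It increases with $L$; call its limit $h_r$.

Let $x$ be a Lebesgue point of all the $f_a$, with $f(x)>0$. Centre the sample at $x$ and rescale it by $\{Nf(x)\}^{1/d}$. On bounded sets, it converges in total variation to a unit Poisson process whose types are independent with probabilities $\eta_a(x)=\pi_af_a(x)/f(x)$. The limits at two distinct points are independent. Bounded convergence for the first two moments shows that the count for $G^L$, divided by $N$, converges in $L^2$ to
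$$h_r^L\int\eta_a\eta_{a'}f=h_r^L\sqrt{\pi_a\pi_{a'}}\,T_{aa'}.$$
Now let $L\to\infty$.

Summing over types shows that $h_r$ is the limiting number of ordered pairs at distance $r$ per vertex. So $h_1=2$. If the tree is rooted, all but $O(1)$ vertices have an ancestor at distance $r$, which gives $h_r\ge2$. ∎

Condition on the typed graph. By passing to subsequences, assume that the limits in Lemma A.1 hold deterministically and that type $a$ has $(\pi_a+o(1))N$ vertices. The samples of each type form a uniform partition of the vertices of that type. We use two estimates, valid also under $\mathsf P$.

- (i) A graph of bounded degree has $O(N^c)$ subgraphs with $c$ components and a given bounded size.
- (ii) If $w$ given vertices are divided into $v$ groups, the probability that each group lies within a sample is $O(N^{v-w})$.

A cycle of length $\ell$ in $\mathbf R$ consists of $j\ge1$ disjoint paths of $G$, of total length $\ell$. They are arranged cyclically, with the end of each path in the same sample as the start of the next. Each cycle has $2j$ such oriented descriptions.

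For specified disjoint pairs of types $a_1,\dots,a_j$, the probability that each pair lies within a sample is asymptotic to $\prod_s(n-1)/(N\pi_{a_s})$. Any further coincidence costs a factor $O(1/N)$. By Lemma A.1, the mean of $C_\ell$ tends to
$$\sum_j\frac{(n-1)^j}{2j}\sum_{r_1+\dots+r_j=\ell}h_{r_1}\cdots h_{r_j}\sum_{a_1,\dots,a_j}T_{a_1a_2}\cdots T_{a_ja_1}=\nu_\ell .$$

In a joint factorial moment, the tuples of cycles on disjoint sets of samples contribute the corresponding product of the $\nu_\ell$, by the same calculation. Any other tuple has a union with $e$ edges and $v<e$ samples. Its edges form a forest in $G$, with $w$ vertices and $w-e$ components, say. By (i) and (ii), these tuples contribute $O(N^{w-e}N^{v-w})=o(1)$. This proves the Poisson limit.

Under $\mathsf P$, the same argument applies with all vertices given a single type, and yields $\mu_\ell$. ∎

## Appendix B. Proof of Theorem 3.2

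Here $G$ is the $k$-MST. By (i) and (ii), $C_1$ and $C_2$ have bounded conditional means under both laws, and $\max_iR_{ii}\le1$ with probability tending to one.

Under $\mathsf P$, the factorial moments of $C_1$ converge to those of a Poisson variable with mean $k(n-1)$. Indeed, sets of edges with $w$ endpoints and $c$ components contribute $O(N^{2c-w})$, so only disjoint edges matter.

On the event $\max_iR_{ii}\le1$, a symmetric function of $\mathbf R^W$ depends only on $C_1$. The observed $C_1$ is tight, and each of its values has positive limiting null probability. This proves the first claim.

For the Mahalanobis statistics, decompose the arrays $\mathbf R$ under permutations of the $K$ samples. There are three isotypic components:

- $V_0$, the arrays that are constant on the diagonal and constant off it;
- $V_1$, two copies of the standard representation;
- $V_2$, the irreducible space of off-diagonal arrays with zero row sums, of dimension $K(K-3)/2$.

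The null covariance commutes with these permutations. So $S^B$ and $S^A$ are each a sum $S_0+S_1+S_2$ of nonnegative Mahalanobis forms on the components, and $S^W$ is a sum $S_0+S_1$. We bound the terms under the alternative.

The term $S_0$ is the square of the standardized $C_1$, so it is $O_P(1)$.

By invariance, $S_1=K^{-1}\sum_{i<j}\psi(u_i-u_j)$, where $\psi$ is a nonnegative quadratic form and $u_i=(R_{ii},\sum_{l\ne i}R_{il})$. Given $G$, the vector $u_i$ depends only on the set of vertices in sample $i$. Given the types, the joint law of two such sets has bounded density with respect to $\mathsf P$. Since $\mathsf ES_1\le2(K-1)$, we obtain $S_1=O_P(K)$.

The covariance on $V_2$ is a scalar $\sigma^2$, so $\sigma^2S_2$ is the squared norm of the projection of $\mathbf R^B$ onto $V_2$. The remaining part of $\mathbf R^B$ has squared norm at most $(K-2)^{-1}\sum_i(\sum_{l\ne i}R_{il})^2=O(1)$. Hence
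$$\sigma^2S_2=\sum_{i<j}R_{ij}^2+O(1)=|G|+2C_2-C_1+O(1),$$
with a deterministic error bound. Taking null expectations gives $\sigma^2\asymp1/K$.

It follows that, for $W\in\{S^B,S^A,S\}$, the variable $\sigma^2W-|G|$ is tight under the alternative. For every labelling, it is also at least $2C_2-C_1-O(1)$. Let $C_2'\le C_2$ be the count for the first MST. For fixed $t$ and $m$,
$$\mathsf P(2C_2-C_1\ge t)\ge\mathsf P(C_2'\ge m)-\mathsf P(C_1>2m-t).$$
The two terms converge to Poisson tails. As $m\to\infty$, these tails are $e^{-(1+o(1))m\log m}$ and $e^{-(2+o(1))m\log m}$. So the left side stays bounded away from zero for each $t$, and $1/p(W)=O_P(1)$. ∎

## Appendix C. Proof of Theorem 3.3

Put $\delta_\ell=\nu_\ell-\mu_\ell$. Since $\operatorname{tr}(T^j)\ge1+\lambda^j$, equation (1) gives
$$\sum_\ell\delta_\ell t^\ell=\infty\quad\text{whenever}\quad\lambda(n-1)H(t)\ge1. \tag{3}$$
Let $s=\sup\{t>0:(n-1)H(t^2)<1\}$. Then $\mu_\ell=O(t^{-2\ell})$ for every $t<s$.

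Write $H(z)=2z/(1-z)+H_+(z)$. The series $H_+$ has nonnegative coefficients and no terms of degree below two. In particular, $s\le(2n-1)^{-1/2}\le3^{-1/2}$. This gives $s^2<s/(1+s)\le\lambda_n$.

We claim that
$$\lambda_n(n-1)H(s)\ge1,\quad\text{with strict inequality unless }H_+=0. \tag{4}$$
This is clear if $H(s)=\infty$. Otherwise, continuity gives $(n-1)H(s^2)=1$. Moreover,
$$\frac{2s^2}{1-s^2}=\frac s{1+s}\cdot\frac{2s}{1-s},\qquad H_+(s^2)\le s^2H_+(s).$$
Thus $H(s^2)\le\lambda_nH(s)$, strictly if $H_+\ne0$. This proves (4).

Suppose that $\lambda>\lambda_n$, or that $\lambda=\lambda_n$ and $H_+\ne0$. By (4) and monotone convergence, (3) applies at some $t<s$. Choose $t<t_1<t_2<s$. Then $\delta_\ell\ge t_1^{-\ell}$ for infinitely many $\ell$, and for these $\ell$,
$$\varepsilon_\ell:=4\nu_\ell/\delta_\ell^2=O\big\{(t_1/t_2)^{2\ell}+t_1^\ell\big\}.$$
Fix such an $\ell$. Apply Theorem 3.1 and Chebyshev's inequality at the cutoff $\mu_\ell+\delta_\ell/2$. With probability at least $1-\varepsilon_\ell-o(1)$, we get $p(C_\ell)\le2\varepsilon_\ell$, and hence $p_{\rm cyc}\le2\ell^2\varepsilon_\ell$. Letting $\ell\to\infty$ along the subsequence proves consistency.

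It remains to treat $\lambda=\lambda_n$ and $H_+=0$. Put $b=2n-1$. As in (2),
$$\mu_\ell=\frac{b^\ell-1}{2\ell},\qquad \frac{b^{\ell/2}-1}{2\ell}\le\delta_\ell\le\frac{qb^{\ell/2}}{2\ell}.$$
In the Poisson limit, the mean of $\sum_{\ell=3}^Lb^{-\ell/2}C_\ell$ shifts by at least $\frac12\log L-O(1)$. Its variance is $O(\log L)$ under both laws. Its permutation test is therefore consistent if $L\to\infty$ slowly enough. ∎

## Appendix D. Proof of Theorem 3.4

The matrix $T$ has eigenvalues $1$ and $\lambda$. On the line, the MST joins consecutive order statistics, so $\mathbf R$ records the unordered transitions in the sequence of sample labels. We compare this multigraph with a configuration model, in which edges are formed by matching half-edges, called stubs.

Write $P\lhd Q$ if $Q(A_K)\to0$ implies $P(A_K)\to0$. This relation is preserved by Markov kernels. It follows from a bounded second moment of $dP/dQ$. Put
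$$I(x)=\tfrac{1+x}2\log(1+x)+\tfrac{1-x}2\log(1-x)\le x^2 .$$

### D.1 Two inequalities

**Lemma D.1.** *Let $0\le n_i\le n$ and $M=\sum_in_i$. Let $\epsilon^{(i)}\in\{\pm1\}^{2n_i}$ be independent, exchangeable and symmetric under a global sign change. Write $m_{i,j}$ for the mean product of $j$ distinct coordinates of $\epsilon^{(i)}$. Suppose that*
$$m_{i,2j}^2\le\binom{n_i}j\Big/\binom{2n_i}{2j}\qquad\text{for all }i,j,$$
*and that, for some $c>0$, at least $cK$ indices have $n_i\ge1$ and $m_{i,2}^2\le(1-c)/(2n_i-1)$. Let $\epsilon'$ be an independent copy of $\epsilon$, and let $\omega=\langle\epsilon,\epsilon'\rangle/(2M)$. Then*
$$\mathbb Ee^{(1+\gamma)MI(\omega)}\le C$$
*for constants $\gamma>0$ and $C$ depending only on $c$ and $n$.*

*Proof.* With $u=\tanh t$,
$$\mathbb Ee^{t\langle\epsilon^{(i)},\epsilon'^{(i)}\rangle}=(\cosh t)^{2n_i}\sum_j\binom{2n_i}{2j}m_{i,2j}^2u^{2j}\le(\cosh t)^{2n_i}(1+u^2)^{n_i}=(\cosh2t)^{n_i}.$$
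For at least $cK$ indices, the term $j=1$ improves this bound by a factor $\exp(-c2^{-n}u^2)$. Apply Chernoff's bound with $\tanh2t=x$, so that $u\ge x/2$. For $0\le x<1$,
$$\Pr(|\omega|\ge x)\le2\exp\{-MI(x)-c^22^{-n-2}Kx^2\}\le2e^{-(1+2\gamma)MI(x)},$$
where $2\gamma=c^22^{-n-2}/n$. The bound extends to $x=1$ by continuity. Integrating the tail proves the lemma. ∎

**Lemma D.2.** *Let $\theta>0$ satisfy $\theta^2\le\lambda_n$. Define $m_k$ by*
$$(1+2\theta u+u^2)^n=\sum_k\binom{2n}km_ku^k.$$
*Then $m_{2j}^2\le\beta_j:=\binom nj/\binom{2n}{2j}$ for all $j$. If $\theta^2<\lambda_n$, the inequality is strict for $j=1$.*

*Proof.* We have $m_2=\{1+2(n-1)\theta^2\}/(2n-1)$ and $\beta_1=1/(2n-1)$, which proves the last assertion.

Differentiating the polynomial and comparing coefficients gives
$$m_{k+1}=t_km_{k-1}+(1-t_k)\theta m_k,\qquad t_k=\frac k{2n-k}. \tag{5}$$
Also $\beta_{j+1}/\beta_j=t_{2j+1}$, $m_k=m_{2n-k}$ and $\beta_j=\beta_{n-j}$. It suffices to prove $m_{k+1}\le\sqrt{t_k}\,m_{k-1}$ for odd $k\le n-1$. By (5), this is equivalent to
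$$y_k:=\frac{\theta m_k}{m_{k-1}}\le\phi_k:=\frac{\sqrt{t_k}}{1+\sqrt{t_k}} .$$
For $k=1$, it reads $\theta^2\le\lambda_n$.

Let $k\le n-2$ be even, and assume $y_{k-1}\le\phi_{k-1}$. Then (5) gives
$$\frac{\theta m_{k-1}}{m_k}=\frac{y_{k-1}}{t_{k-1}+(1-t_{k-1})y_{k-1}}\le1-\phi_{k-1},$$
and hence
$$y_{k+1}\le t_k(1-\phi_{k-1})+(1-t_k)\phi_1 .$$
Put $\psi_i=\frac12-\phi_i$. The last bound is at most $\phi_{k+1}$ exactly when
$$(2n-k)\psi_{k+1}+k\psi_{k-1}\le2(n-k)\psi_1. \tag{6}$$
For $1\le i\le n$,
$$\psi_i=\frac{n-i}{2\{n+\sqrt{i(2n-i)}\}}\le\frac{n-i}{n-1}\,\psi_1 .$$
Now (6) follows from the identity $(2n-k)(n-k-1)+k(n-k+1)=2(n-1)(n-k)$. This completes the induction. ∎

### D.2 Circular words and the configuration model

For $\mathbf n=(n_1,\dots,n_K)$ with $0\le n_i\le n$ and $M=\sum_i n_i$, define three laws on multigraphs with degrees $2n_i$.

- $\mathcal W_{\mathbf n}$: arrange $n_i$ copies of each label $i$ uniformly around a circle, and join neighbours.
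- $\mathcal D_{\mathbf n}$: give vertex $i$ a set of $n_i$ in-stubs and a set of $n_i$ out-stubs, match out-stubs to in-stubs uniformly, and forget the directions.
- $\mathcal Q_{\mathbf n}$: give vertex $i$ a set of $2n_i$ stubs, and match all stubs uniformly.

We omit the subscript when all $n_i=n$. Two published results are needed.

*Euler tours* ([5], Theorems 1 and 2). In the directed configuration model with $K'$ nonzero degrees, the number $X$ of Euler tours satisfies $\mathbb EX^2/(\mathbb EX)^2=M/(M-K'+1)$.

*Small subgraph conditioning* ([9], Theorem 1). Suppose that some counts converge jointly to independent Poisson variables, with means $x_\ell>0$ under $Q$ and means $y_\ell>0$ under $P$. If
$$\mathbb E_Q(dP/dQ)^2\to\exp\sum_\ell\frac{(y_\ell-x_\ell)^2}{x_\ell}<\infty,$$
then $P$ and $Q$ are mutually contiguous.

Part (b) of the next lemma follows the analyses of Eulerian orientations in [4] and directed Euler tours in [5]. We give the argument for multigraphs.

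**Lemma D.3.** *(a) If at least $cK$ entries of $\mathbf n$ are at least 2, then $d\mathcal W_{\mathbf n}/d\mathcal D_{\mathbf n}$ and $d\mathcal D_{\mathbf n}/d\mathcal Q_{\mathbf n}$ have second moments bounded in terms of $c$ and $n$.*

*(b) The laws $\mathcal W$, $\mathcal D$ and $\mathcal Q$ are mutually contiguous.*

*Proof.* We work with matchings of stubs. Passing to multigraphs preserves contiguity and cannot increase second moments.

*Comparing $\mathcal W$ with $\mathcal D$.* A directed configuration with a chosen Euler tour spells a circular word, and all arrangements of the labels arise equally often. So the density is $X/\mathbb EX$. Its second moment is $M/(M-K'+1)\le n/c$.

When all $n_i=n$, this moment tends to $n/(n-1)$. The factorial moment argument of Appendix A gives Poisson limits for directed cycles. Their means are $x_\ell=n^\ell/\ell$ in the directed configuration model. For the circular word, decomposing a cycle into $j$ arcs gives
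$$y_\ell=\sum_{j\ge1}\binom{\ell-1}{j-1}\frac{(n-1)^j}j=\frac{n^\ell-1}\ell .$$
Since $\exp\sum_\ell n^{-\ell}/\ell=n/(n-1)$, small subgraph conditioning applies.

*Comparing $\mathcal D$ with $\mathcal Q$.* To generate $\mathcal D_{\mathbf n}$, give sign $+$ to a uniformly chosen half of the stubs at each vertex, and match opposite signs uniformly. Call the density $\Lambda$.

Suppose two independent signings have $a$ positive stubs in common. Their overlap is $\omega=2a/M-1$, and exactly $a!(M-a)!$ matchings are compatible with both. Therefore
$$\mathbb E\Lambda^2=2^{-M}\binom{2M}M\,\mathbb E\binom Ma^{-1}\le C\,\mathbb Ee^{MI(\omega)}, \tag{7}$$
by Stirling's formula.

At vertex $i$ we have $\prod_x(1+u\epsilon_x)=(1-u^2)^{n_i}$, so $m_{i,2j}=(-1)^j\binom{n_i}j/\binom{2n_i}{2j}$. Lemma D.1 applies and proves (a).

When all $n_i=n$, put $b=2n-1$. The central limit theorem gives $\sqrt M\omega\Rightarrow N(0,n/b)$. For bounded $\sqrt M\omega$, the exact integrand in (7) is asymptotic to $2^{-1/2}e^{M\omega^2/2}$. Lemma D.1 gives uniform integrability, so
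$$\mathbb E\Lambda^2\to2^{-1/2}(1-n/b)^{-1/2}=\sqrt{b/(b-1)} .$$

The undirected cycle counts have Poisson limits with means $x_\ell=b^\ell/(2\ell)$ under $\mathcal Q$. Under $\mathcal D$, a cycle passing through a vertex has $n^2$ choices of stubs if it keeps its direction, and $n(n-1)$ choices if it reverses. Its limiting mean count is therefore
$$y_\ell=\frac1{2\ell}\operatorname{tr}\begin{pmatrix}n&n-1\\n-1&n\end{pmatrix}^{\ell}=\frac{b^\ell+1}{2\ell}.$$
Since $\exp\sum_\ell b^{-\ell}/(2\ell)=\sqrt{b/(b-1)}$, small subgraph conditioning proves (b). ∎

### D.3 The alternative

Let $n_i^\pm$ be the numbers of positive and negative observations in sample $i$. Let $\mathcal W^*$ be the law of the union of conditionally independent draws from $\mathcal W_{\mathbf n^+}$ and $\mathcal W_{\mathbf n^-}$, averaged over $\mathbf n^\pm$. Define $\mathcal Q^*$ in the same way.

With probability tending to one, both vectors satisfy the condition in Lemma D.3(a) for some fixed $c>0$. Two conditional applications of Cauchy–Schwarz, followed by Jensen's inequality, give $\mathcal W^*(A)\le C\mathcal Q^*(A)^{1/4}+o(1)$. Thus $\mathcal W^*\lhd\mathcal Q^*$.

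**Lemma D.4.** *If $\lambda<\lambda_n$, then $\mathcal Q^*\lhd\mathcal Q$.*

*Proof.* Give each observation two stubs carrying its sign, and shuffle the $2n$ stubs within each sample. Then $\mathcal Q^*$ matches stubs of equal sign uniformly. The sign vectors $\epsilon^{(i)}$ are independent, exchangeable and symmetric. With $\theta=\sqrt\lambda$,
$$\mathbb E\prod_x(1+u\epsilon_x^{(i)})=\tfrac12\big\{(1+2\theta u+u^2)^n+(1-2\theta u+u^2)^n\big\}.$$
By Lemma D.2, they satisfy the hypotheses of Lemma D.1, with $M=N$.

Let $\bar\epsilon$ be the average of all $2N$ signs. Restrict to the event $E=\{|\bar\epsilon|\le B/\sqrt K\}$, whose complement has probability at most $B^{-2}$. Let $\Lambda$ be the density of this restricted measure with respect to $\mathcal Q$.

Write $\operatorname{pm}(m)$ for the number of perfect matchings of $m$ points. It vanishes for odd $m$, and for even $m\ge0$ it lies between $(m/e)^{m/2}$ and $\sqrt2\,(m/e)^{m/2}$. For two independent signings, let $(M_{st})_{s,t=\pm}$ be their table of counts, with margins $M_s$ and $M'_t$. Then
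$$\mathbb E\Lambda^2=\mathbb E\left[1_E1_{E'}\frac{\operatorname{pm}(2N)\prod_{s,t}\operatorname{pm}(M_{st})}{\prod_s\operatorname{pm}(M_s)\prod_t\operatorname{pm}(M'_t)}\right]\le C\,\mathbb E\big[1_E1_{E'}e^{NJ}\big],$$
where $J$ is the mutual information of the table $(M_{st}/2N)$.

The quantity $J$ is at most the Kullback–Leibler divergence of this table from the uniform table. Conditioning on the product of the two signs gives
$$J\le I(\omega)+\sum_\pm\frac{1\pm\omega}2\,I\!\left(\frac{\bar\epsilon\pm\bar\epsilon'}{1\pm\omega}\right),$$
where terms of weight zero are omitted. We now use $I(x)\le x^2\le|x|$. On $E\cap E'$, the sum is $O(1/K)$ when $|\omega|\le1/2$, and it is always $O(K^{-1/2})$. Hence, for large $K$,
$$NJ\le(1+\gamma)NI(\omega)+O(1).$$

Lemma D.1 now bounds $\mathbb E\Lambda^2$. So $\mathcal Q^*(A)\le B^{-2}+C_B\,\mathcal Q(A)^{1/2}$ for large $K$. Letting $K\to\infty$ and then $B\to\infty$ proves the lemma. ∎

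### D.4 From circles to the tree

Let $P_0$ and $P_1$ be the null and alternative laws of $\mathbf R$. Define two Markov kernels on multigraphs.

- The kernel $\mathrm{Cut}$ deletes a uniformly chosen edge.
- The kernel $\mathrm{Join}$ chooses an ordered pair of distinct edges uniformly and orients them at random as $(x,y)$ and $(x',y')$. It deletes both and adds the edge $yx'$.

Under the null, the labels occur in uniform random order, so $P_0=\mathrm{Cut}\,\mathcal W$. Applied to a uniform matching of stubs, both kernels give a uniform matching of all but two stubs, by symmetry. So $\mathrm{Join}\,\mathcal Q=\mathrm{Cut}\,\mathcal Q$.

Under the alternative, given the signs, the negative observations occur in uniform random order and are followed by the positive observations in independent uniform random order. This is what $\mathrm{Join}$ produces from $\mathcal W^*$ when its first edge lies in the negative circle and its second in the positive circle. Given the signs, that choice has probability tending to $1/4$. Hence $P_1(A)\le5\,(\mathrm{Join}\,\mathcal W^*)(A)+o(1)$, and
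$$P_1\lhd\mathrm{Join}\,\mathcal W^*\lhd\mathrm{Join}\,\mathcal Q^*\lhd\mathrm{Join}\,\mathcal Q=\mathrm{Cut}\,\mathcal Q\lhd\mathrm{Cut}\,\mathcal W=P_0 .$$

Finally, let $p$ be a valid $p$-value based on $\mathbf R$. For every sequence $\alpha_K\to0$ we have $P_0(p\le\alpha_K)\to0$, and therefore $P_1(p\le\alpha_K)\to0$. This means that $1/p=O_P(1)$. ∎
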